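\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FB}{\mathbf{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Stochastic Maximum Principle with Random Coefficients
and Critically Singular Drift and Running Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of an $n$-dimensional stochastic differential
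equation with random coefficients. The control takes values in a separable
metric space and does not enter the diffusion, and the cost contains a
nonlinear function of the expected terminal state. I.~Alia and M.~S.~Alia
expressed the maximum principle for this problem through the gradients of
random fields that solve linear backward stochastic partial differential
equations, assuming more than $2+n/2$ bounded derivatives. We define these
fields by their Feynman--Kac formulas and prove the principle for drifts and
running costs that may be discontinuous and unbounded. The drift is
$\beta+\psi b$, where $b$ is random, controlled, $C^1$ and bounded by one. The
functions $\beta$ and $\psi$ are deterministic and depend on a block of
coordinates whose diffusion matrix is deterministic and uniformly elliptic.
We require $|\beta|^2+|\psi|^2+|\nabla\psi|$ to be form-bounded with a small
bound. The running cost may have singular terms of the same kind, and the
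other data are $C^1$ with standard bounds. This covers $\beta$ on the critical
Ladyzhenskaya--Prodi--Serrin line (finite time exponent, space exponent at
least two) and, in dimension at least three, small Hardy drifts whose
intensity is controlled. Examples show that the local square integrability,
the smallness, the weak differentiability of the multiplier and the
deterministic diffusion matrix cannot simply be dropped.
\end{abstract}

\textbf{Key words}: stochastic maximum principle, random coefficients,
singular drift, form-boundedness, Feynman--Kac representation, mean-field cost.

\section{Introduction}\label{s1}

We consider the controlled equation in $\R^n$
\begin{equation}\label{state}
dX_t=B(t,X_t,u_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0,
\end{equation}
and we wish to minimize
\begin{equation}\label{cost}
\J(u)=\E\Big[\int_0^TL(t,X_t,u_t)\,dt+h(X_T)\Big]+G(\E X_T)
\end{equation}
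over all progressively measurable controls with values in a separable metric
space $U$. The coefficients $B,\sigma,L,h$ may be random.

For differentiable coefficients, necessary conditions of Pontryagin type are
well understood. See Bensoussan \cite{Ben} for controlled drift, Peng
\cite{Peng} for controlled diffusion, and \cite{BDL,BLM,SS} for mean-field
problems. Following an idea of Peng \cite{Peng2}, I.~Alia and M.~S.~Alia
\cite[Theorem 4.2]{AA} gave the principle for \eqref{state}--\eqref{cost} the
following form. An optimal pair $(\bar u,\bar X)$ satisfies
\begin{equation}\label{introMP}
\langle B(t,\bar X_t,v)-B(t,\bar X_t,\bar u_t),p_t\rangle
+L(t,\bar X_t,v)-L(t,\bar X_t,\bar u_t)\ge0
\end{equation}
almost everywhere, for each $v\in U$, where
\begin{equation}\label{introp}
p_t=\bar\theta_x(t,\bar X_t)+\sum_{i=1}^nG_{x_i}(\E\bar X_T)\,
\bar g^i_x(t,\bar X_t).
\end{equation}
Here $\bar\theta$ and $\bar g^i$ are classical solutions of linear backward
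stochastic partial differential equations (BSPDEs). Their construction uses
$m>2+n/2$ bounded derivatives of $B,\sigma,L,h$, and \cite{AA} names this
requirement as the drawback of the method.

Less regular coefficients have been treated by other means. Lipschitz data
were studied in \cite{Mez,BDM}. The closest result to ours is that of
Menoukeu-Pamen and Tangpi \cite{MT}. Their drift is the sum of a bounded
measurable uncontrolled term and a smooth controlled term, and they define
the adjoint process through the Sobolev derivative of the flow. Their state
is scalar, the noise is additive and the control domain is convex. Bogso et
al.\ \cite{BLKM} add a controlled term of bounded variation. Kameh et al.\
\cite{KBMS} treat jumps and piecewise Lipschitz drifts, and leave
multidimensional states and state-dependent noise for future work. When the
coefficients are deterministic and the noise is nondegenerate, measurable and
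unbounded drifts can also be handled by the Hamilton--Jacobi--Bellman
equation \cite{Cr,DW}.

Our purpose is to prove \eqref{introMP}--\eqref{introp} in every dimension,
with random coefficients, for singularities of the critical order under
Brownian scaling. Let $y=\pi x$ consist of the first $k$ coordinates of $x$.
We take
\begin{equation}\label{BL}
\begin{aligned}
B(t,x,u)&=\beta(t,y)+\psi(t,y)\,b(t,x,u),\\
L(t,x,u)&=\beta^0(t,y)+\psi^0(t,y)\,b(t,x,u)+f(t,x,u).
\end{aligned}
\end{equation}
The data $b,\sigma,f,h$ are random and only $C^1$ in $x$, with $|b|\le1$ and
the usual bounds, and $G$ is $C^1$. The first $k$ rows of $\sigma$ form a
deterministic, uniformly elliptic function of $(t,y)$. The other rows may be
random and degenerate. The functions $\beta,\psi,\beta^0,\psi^0$ are
deterministic. Our main hypothesis is
\[
\int_{\R^k}\big(|\beta|^2+|\psi|^2+|\nabla\psi|\big)(t,y)\,\xi^2\,dy
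\le\delta_*\int_{\R^k}|\nabla\xi|^2dy+\gamma(t)\int_{\R^k}\xi^2dy,
\qquad \xi\in H^1(\R^k),
\]
with $\gamma\in L^1(0,T)$ and a small $\delta_*$ that depends only on $n$ and
the ellipticity constant. For $(\beta^0,\psi^0)$ we assume the same inequality
with any constant in place of $\delta_*$. In particular, no continuity is
asked of $\beta$ or $\beta^0$, and the control may multiply a critical
singularity such as $cy/|y|^2$ with $k\ge3$ and $c$ small.

We define $\bar\theta$ and $\bar g^i$ by the Feynman--Kac formulas of the
BSPDEs. Theorem \ref{main} shows that they are differentiable in mean along
the optimal trajectory at positive times, and that \eqref{introMP} holds. The
principle of \cite{AA} is the special case without singular terms.

For uncontrolled equations with deterministic singular drift there is an
extensive theory of strong solutions. See \cite{KR} for subcritical drifts,
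\cite{RZ,Kry} for critical ones, and \cite{KM,BK,LZ} for form-bounded ones. We
claim nothing new for such equations. Our method builds on an idea of Beck,
Flandoli, Gubinelli and Maurelli \cite{BFGM}, carried over to form-bounded
drifts in \cite{KSS}: expected products of derivatives solve a parabolic
system, in which the derivative of the drift can be integrated by parts. With
an arbitrary adapted control and random coefficients, such a system is no
longer closed. We work instead with the forward equation for the densities of
the tensor moments of the linearized state. For moments of even order, each
term that fails to close is bounded pointwise by the moment density times a
known coefficient. The energy estimate therefore survives, with no regularity
of the control or the coefficients in $\omega$.

Section \ref{s2} contains the notation and the a priori estimates. In Section
\ref{s3} we formulate the problem and solve the state equation. The maximum
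principle is stated in Section \ref{s4} and proved in Section \ref{s5}.
Section \ref{s6} gives examples and tests the hypotheses.

\section{Preliminaries}\label{s2}

\subsection{Notations}

Let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions, let $W$ be
a $d$-dimensional $(\F_t)$-Brownian motion, and write
$\E_t=\E[\,\cdot\mid\F_t]$. In this section the filtration is arbitrary, so
the results remain available after a change of measure.

The Euclidean norm of a vector, matrix or tensor is $|\cdot|$. The norm of
$L^2(\R^k)$ is $\|\cdot\|$, and that of $L^p(\Omega)$ is $\|\cdot\|_p$. We fix
$1\le k\le n$, let $\pi:\R^n\to\R^k$ be the projection on the first $k$
coordinates, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of
$\R^n$. The symbols $\nabla$ and $\partial_i$ refer to $y\in\R^k$, and repeated
indices in derivatives are summed from $1$ to $k$. Put
\[
w(y)=(1+|y|^2)^{k/2},\qquad\text{so that }1/w\in H^1(\R^k).
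\]
We use freely the classical theory of equations with random Lipschitz
coefficients: moment and stability estimates, differentiation in a parameter,
variation of constants, and linear backward equations (see \cite{YZ}).

\subsection{Form-bounded coefficients}

\begin{definition}
Let $\delta>0$ and $\gamma\in L^1(0,T)$ with $\gamma\ge1$. A Borel function
$V:[0,T]\times\R^k\to[0,\infty)$ belongs to $\FB(\delta,\gamma)$ if, for a.e.\
$t$,
\begin{equation}\label{form}
\int V(t,y)\xi(y)^2dy\le\delta\|\nabla\xi\|^2+\gamma(t)\|\xi\|^2
\qquad\text{for all }\xi\in H^1(\R^k).
\end{equation}
We then put $[V]=\int_0^T\!\int Vw^{-2}\,dy\,dt$, which is finite.
\end{definition}

The class $\FB(\delta,\gamma)$ is convex. It is also invariant under
translations in $y$, which may depend on $t$.

By a \emph{pair} we mean $\alpha=(\beta,\psi)$, where $\beta$ and $\psi$ are
Borel functions on $[0,T]\times\R^k$ with values in $\R^n$ and
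$\R^{n\times n'}$, and $\psi(t,\cdot)\in W^{1,1}_{\rm loc}$. Set
\[
V_\alpha=|\beta|^2+|\psi|^2+|\nabla\psi|.
\]
This expression is convex in $\alpha$, and
$V_{\alpha-\alpha'}\le2V_\alpha+2V_{\alpha'}$. A function of $(t,y)$ is
\emph{regular} if it and each of its $y$-derivatives are bounded.

Suppose that $V_\alpha\in\FB(\delta,\gamma)$, and let $\varrho_j$ be standard
mollifiers on $\R^k$. Put
$\alpha_j(t,\cdot)=(\beta_j,\psi_j)(t,\cdot)=\alpha(t,\cdot)*\varrho_j$ if
\eqref{form} holds at $t$ and $\gamma(t)\le j$, and $\alpha_j(t,\cdot)=0$
otherwise. Then
\begin{equation}\label{moll}
\begin{gathered}
\alpha_j\text{ is regular},\qquad V_{\alpha_j}\in\FB(\delta,\gamma),\\
\int V_{\alpha-\alpha_j}(t,y)\,w^{-2}dy\to0\ \text{ for a.e. }t,\qquad
[V_{\alpha-\alpha_j}]\to0 .
\end{gathered}
\end{equation}
Indeed, \eqref{form} bounds the integral of $V_\alpha(t,\cdot)$ over every unit
ball by a constant times $\gamma(t)$, which gives regularity. Jensen's
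inequality gives $V_{\alpha_j}\le V_\alpha*\varrho_j$. Finally, mollifications
converge in $L^1(w^{-2}dy)$ and $L^2(w^{-2}dy)$, and the integrals in
\eqref{moll} are dominated by a multiple of $\gamma(t)$. Only the properties
\eqref{moll} will be used.

\subsection{A priori estimates}

Fix $\nu>0$, $K\ge1$ and $\gamma$. From now on $\delta=\delta(n,\nu)\in(0,1]$
is a small number, chosen in the proofs of Lemmas \ref{energy} and
\ref{occupation}. We take it nonincreasing in $n$.

\begin{definition}
A \emph{test process} on $[s,T]$ is an $\R^k$-valued It\^o process
\[
dY_t=c_t\,dt+\varsigma(t,Y_t)\,dW_t
\]
with the following properties. The variable $Y_s$ has moments of all orders.
The function $\varsigma$ is deterministic, bounded by $K$ and $K$-Lipschitz in
$y$, and $a:=\varsigma\varsigma^\top\ge\nu I$. The drift $c$ is progressively
measurable, and $|c_t|^2\le V_0(t,Y_t)$ for some bounded
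$V_0\in\FB(2\delta,2\gamma)$.
\end{definition}

Constants $C$ depend only on the dimensions, $T,K,\nu,\gamma$ and the exponents
in the estimate. Constants $C'$ may also depend on bounds for the moments of
$Y_s$. Any further dependence is shown by a subscript. In particular, $C$ and
$C'$ do not depend on $s$ or on $\sup V_0$.

We need two classical facts on parabolic equations in divergence form with
bounded measurable coefficients.
\begin{itemize}
\item A weak solution is bounded on a backward cylinder by a constant times
its $L^2$ norm on a larger one \cite{AS}.
\item The transition density of $dY=\varsigma(t,Y)dW$ from time $s$ to time
$t$ is at most $C(t-s)^{-k/2}$. This is Aronson's bound \cite{Ar}, which
applies because $a$ is Lipschitz.
\end{itemize}

Let $Y$ be a test process and $H\in L^4(\Omega)$. Remove the bounded drift of
$Y$ by Girsanov's theorem and apply the Cauchy--Schwarz inequality and
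Aronson's bound. This gives
$\E|HF(Y_t)|\le C_{V_0}(t-s)^{-k/4}\|H\|_4\|F\|$ for $F\in L^2(\R^k)$. Hence the
measure $\E[H;Y_t\in dy]$ has a density $\D_t[H]$, and
\begin{equation}\label{qual}
\|\D_t[H]\|\le C_{V_0}(t-s)^{-k/4}\|H\|_4 .
\end{equation}
This bound depends on $\sup V_0$, and we use it only qualitatively. We write
$\rho_t=\D_t[1]$.

A \emph{weight} is a function $\varpi=(\ell^2+\operatorname{dist}(\cdot,O)^2)^r$,
where $\ell>0$, $r\ge0$ and $O$ is a closed ball or a point. We put
$\kappa=|\nabla\varpi|/\varpi$. Nonnegative powers of $w$ are weights.

\begin{lemma}\label{energy}
Let $Y$ be a test process on $[s,T]$, and let $s<\tau<T$ and $N\le2n$. Let
$\eta$ be an $\R^N$-valued solution on $[\tau,T]$ of
\[
d\eta=\big(\partial_i\Lambda^i(t,Y_t)\eta+A_t\eta+e_t\big)dt
+\sum_{\iota=1}^d\Sigma^\iota_t\eta\,dW^\iota_t .
\]
Here the $\Lambda^i$ are deterministic regular matrix fields, and
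$A,\Sigma^\iota,e$ are progressively measurable. Suppose that $\eta_\tau$ and
$\sup_t|e_t|$ have moments of all orders, and that for some bounded
$V_1\in\FB(2\delta,2\gamma)$,
\[
\sum_i|\Lambda^i|^2\le nV_1,\qquad|A_t|\le V_1(t,Y_t)+2K^2,\qquad
|\Sigma^\iota_t|\le2K .
\]
For an even integer $0\le m\le8n$ put $M_t=\D_t[\eta_t^{\otimes m}]$. Let $S_t$
be the sum of the $m$ densities obtained from $M_t$ by replacing one factor
$\eta_t$ by $e_t$. Then for every weight, $\varpi M$ lies in
$C([\tau,T];L^2)\cap L^2(\tau,T;H^1)$, the function $\|\varpi M\|^2$ is
absolutely continuous, and
\begin{equation}\label{en}
\frac d{dt}\|\varpi M\|^2+\frac\nu4\|\varpi\nabla M\|^2
\le C\int(\gamma+\kappa^2)\varpi^2|M|^2dy+2\int\varpi^2\langle S,M\rangle\,dy .
\end{equation}
If $e=0$ and $(\tau'-\tau)\sup\kappa^2\le C$, where $\tau<\tau'\le T$, then for
every $V\in\FB(4\delta,4\gamma)$,
\begin{equation}\label{en2}
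\sup_{[\tau,\tau']}\|\varpi M\|^2+\int_\tau^{\tau'}\!\!\int
\varpi^2\big(|\nabla M|^2+V|M|^2\big)\,dy\,dt\le C\|\varpi M_\tau\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a matrix $\Lambda$, let $\Lambda^{[m]}$ be the sum of the $m$ operators
that apply $\Lambda$ to one factor of a tensor of order $m$. Its operator norm
is at most $m|\Lambda|$. Apply It\^o's formula to
$\varphi(Y_t)\eta_t^{\otimes m}$, with $\varphi\in C_c^\infty$, and take
expectations. In the sense of distributions,
\begin{equation}\label{FP}
\partial_tM=\tfrac12\partial_i\partial_j(a^{ij}M)
+(\partial_i\Lambda^i)^{[m]}M+\partial_iR^i+R^0+S ,
\end{equation}
where
\[
R^i=-\D_t\Big[c^i_t\eta^{\otimes m}
+\sum_\iota\varsigma^{i\iota}(t,Y_t)(\Sigma^\iota_t)^{[m]}\eta^{\otimes m}\Big].
\]
The term $R^0$ is $\D_t[A_t^{[m]}\eta^{\otimes m}]$ plus the density of the
It\^o correction, which is quadratic in $\Sigma$ and bounded by $C|\eta|^m$.

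The $R^i$ are not functions of $M$. However, since $m$ is even,
$\D_t[|\eta|^m]$ is obtained from $M$ by contracting its indices in pairs.
Therefore
\begin{equation}\label{trace}
|M|\le\D_t[|\eta|^m]\le N^{m/4}|M| .
\end{equation}
Put $\Theta=(V_0+V_1)^{1/2}$. With $c_n$ denoting constants that depend only
on $n$, we get
\[
|R^i|\le(c_n\Theta+C)|M|\quad(1\le i\le k),\qquad|R^0|\le(c_n\Theta^2+C)|M| .
\]

By \eqref{qual}, $\varpi M$ and $\varpi S$ lie in $L^\infty(\tau,T;L^2)$, and
$\varpi M_\tau\in L^2$. The function $\Theta$ is bounded, and the first two
derivatives of $\varpi$ are $O(\varpi)$. Thus $z=\varpi M$ satisfies
\[
\partial_tz-\tfrac12\partial_i\partial_j(a^{ij}z)\in L^2(\tau,T;H^{-1}).
\]
For a mollifier $\varrho$, Friedrichs' lemma bounds
$\partial_j(a^{ij}z)*\varrho-a^{ij}\partial_j(z*\varrho)$ in $L^2$ by
$C\|z\|$, uniformly in the scale of $\varrho$. The usual energy estimate for
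$z*\varrho$ therefore gives $z\in L^2(\tau,T;H^1)$. Then
$\partial_tz\in L^2(\tau,T;H^{-1})$. This proves the regularity assertions and
allows us to test \eqref{FP} with $\varpi^2M$.

In doing so, we integrate by parts in the terms with $a$, $R^i$ and
$\partial_i\Lambda^i$. No derivative of $\Lambda^i$ remains, and
\begin{align*}
&\frac12\frac d{dt}\|\varpi M\|^2+\frac\nu2\|\varpi\nabla M\|^2
-\int\varpi^2\langle S,M\rangle\\
&\qquad\le\int\varpi^2\big(c_n\Theta+C(1+\kappa)\big)|M||\nabla M|
+\int\varpi^2\big(c_n\Theta^2+C(1+\kappa^2)\big)|M|^2\\
&\qquad\le\frac\nu4\|\varpi\nabla M\|^2+c_{n,\nu}\int\Theta^2\varpi^2|M|^2
+C\int(1+\kappa^2)\varpi^2|M|^2 ,
\end{align*}
where $c_{n,\nu}$ depends only on $n$ and $\nu$. For
$V\in\FB(4\delta,4\gamma)$, inequality \eqref{form} with $\xi=\varpi|M|$ gives
\begin{equation}\label{useform}
\int V\varpi^2|M|^2\le8\delta\|\varpi\nabla M\|^2
+8\int(\gamma+\kappa^2)\varpi^2|M|^2 .
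\end{equation}
Take $V=\Theta^2$ and require $64c_{n,\nu}\delta\le\nu$. This yields
\eqref{en}. Gronwall's inequality and \eqref{useform} then give \eqref{en2}.
\end{proof}

\begin{lemma}\label{occupation}
Let $Y$ be a test process on $[s,T]$, let $V\in\FB(4\delta,4\gamma)$, and let
$\epsilon>0$, $p\ge1$ and $q\ge0$. Then
\begin{align}
\Big\|\int_r^tV^{1/2}(t',Y_{t'})\,dt'\Big\|_p&\le C(t-r)^{1/2}
&&(s\le r\le t\le T),\label{kac}\\
\|w^q\rho_t\|&\le C'(t-s)^{-k/4}&&(t>s),\label{wrho}\\
\E\int_s^T(t-s)^{1/4}V(t,Y_t)\,dt&\le C'[V]^{1/(2k+2)},\label{occ}\\
\int_{s+\epsilon}^T\!\int V\rho^2\,dy\,dt&\le C'_\epsilon[V]^{1/3}
&&(s+\epsilon\le T),\label{occ2}\\
\|F(Y_t)\|_{4/3}&\le C'_\epsilon\|F/w\|
&&(t\ge s+\epsilon,\ F\text{ Borel}).\label{fixed}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: an $L^4$ bound.} We follow Nash's argument \cite{Nash}. By Lemma
\ref{energy} with $m=0$, the density $\rho$ is a weak solution of
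\[
\partial_t\rho=\tfrac12\operatorname{div}(a\nabla\rho)
+\operatorname{div}(v\rho),\qquad|v|\le V_0^{1/2}+C .
\]
By \eqref{qual} and local boundedness, $\rho$ is bounded on
$[\tau,T]\times\R^k$ for each $\tau>s$. We may thus test with $\rho^3$. For
$z=\rho^2$ this gives
\[
\frac d{dt}\|z\|^2+\frac{3\nu}2\|\nabla z\|^2\le6\int|v|\,z\,|\nabla z|
\le\frac\nu2\|\nabla z\|^2+\frac{18}\nu\int(2V_0+C)z^2 .
\]
We require $\delta\le\nu^2/144$, so that
$\frac d{dt}\|z\|^2+\frac\nu2\|\nabla z\|^2\le C\gamma\|z\|^2$. Since
$\int\rho=1$, H\"older's inequality gives $\int z\le\|z\|^{2/3}$. Nash's
inequality $\|z\|^{2+4/k}\le C\|\nabla z\|^2(\int z)^{4/k}$ then implies
$\|z\|^{2+4/(3k)}\le C\|\nabla z\|^2$. Solving the differential inequality,
and using \eqref{form} with $\xi=z$, we obtain
\begin{equation}\label{L4}
\int\rho_t^4\le C(t-s)^{-3k/2},\qquad\|\rho_t\|^2\le C(t-s)^{-k/2},\qquad
\int_{s+\epsilon}^T\!\int V\rho^4\le C\epsilon^{-3k/2}.
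\end{equation}

\emph{Step 2: a scale invariant bound.} Let $s+\epsilon<T$ and
$I=[s+\epsilon,(s+2\epsilon)\wedge T]$. We claim that
\begin{equation}\label{dyadic}
\E\int_IV(t,Y_t)\,dt\le C .
\end{equation}
A test process remains one after conditioning on an event of $\F_s$. So we
may assume that $Y_s$ lies in a ball $O$ of radius $\sqrt\epsilon$. Let
$\varpi_\ell=(\ell^2+\operatorname{dist}(\cdot,O)^2)^{k/2}$ and
$E_\ell(t)=\|\varpi_\ell\rho_t\|^2$. Here $\kappa\le k\varpi_\ell^{-1/k}$. By
H\"older's inequality and \eqref{L4},
\[
\int\kappa^2\varpi_\ell^2\rho_t^2\le k^2E_\ell^{1-1/k}\|\rho_t\|^{2/k}
\le CE_\ell^{1-1/k}(t-s)^{-1/2}.
\]
Hence \eqref{en} gives
$(E_\ell^{1/k})'\le C\gamma E_\ell^{1/k}+C(t-s)^{-1/2}$, and therefore
\[
E_\ell(t)^{1/k}\le CE_\ell(t_0)^{1/k}+C(t-s)^{1/2},\qquad s<t_0<t .
\]
Let $\ell\downarrow0$. Since $\operatorname{dist}(Y_{t_0},O)\le|Y_{t_0}-Y_s|$,
estimate \eqref{qual} gives $E_0(t_0)\le C_{V_0}(t_0-s)^{k/2}$. This tends to
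zero as $t_0\downarrow s$, so $E_0(t)\le C(t-s)^{k/2}$.

Now take $\ell=\sqrt\epsilon$. The last bound and \eqref{L4} give
$E_\ell(s+\epsilon)\le C\epsilon^{k/2}$. Also $\kappa^2\le k^2/\epsilon$ and
$\|1/\varpi_\ell\|^2\le C\epsilon^{-k/2}$. By \eqref{en2}, and by \eqref{form}
with $\xi=1/\varpi_\ell$,
\[
\int_I\!\int V\varpi_\ell^2\rho^2\le C\epsilon^{k/2},\qquad
\int_I\!\int V\varpi_\ell^{-2}\le C\epsilon^{-k/2}.
\]
The Cauchy--Schwarz inequality proves \eqref{dyadic}.

\emph{Step 3: conclusion.} Apply \eqref{dyadic} to $Y$ restricted to $[r,T]$
and conditioned on an arbitrary event of $\F_r$. The Cauchy--Schwarz
inequality and a sum over dyadic intervals give
\[
\E_r\int_r^tV^{1/2}(t',Y_{t'})\,dt'\le C(t-r)^{1/2}.
\]
Write an integer power of the integral as an iterated integral and condition
successively. This proves \eqref{kac}. With $V=V_0$ it shows that
$\|Y_t\|_p\le C'$ for every $p$.

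Estimates \eqref{wrho} and \eqref{fixed} now follow from \eqref{L4} and the
H\"older inequalities
\begin{gather*}
\int w^{2q}\rho^2\le\Big(\int w^{3q}\rho\Big)^{2/3}\Big(\int\rho^4\Big)^{1/3},\\
\int|F|^{4/3}\rho\le\|F/w\|^{4/3}\Big(\int w^{12}\rho\Big)^{1/9}
\Big(\int\rho^4\Big)^{2/9}.
\end{gather*}
By \eqref{en2} and \eqref{wrho},
\begin{equation}\label{occ1}
\int_{s+\epsilon}^T\!\int V\rho\le[V]^{1/2}
\Big(\int_{s+\epsilon}^T\!\int Vw^2\rho^2\Big)^{1/2}
\le C'\epsilon^{-k/4}[V]^{1/2}.
\end{equation}
By \eqref{dyadic}, the times $t\le s+\epsilon$ contribute at most
$C\epsilon^{1/4}$ to the left side of \eqref{occ}. Optimizing in $\epsilon$
gives \eqref{occ}. Finally,
$\iint V\rho^2\le(\iint V\rho)^{2/3}(\iint V\rho^4)^{1/3}$, so \eqref{occ1} and
\eqref{L4} give \eqref{occ2}.
\end{proof}

We next estimate linearized equations. A \emph{linear datum} is a quadruple
$(Y,v,\Gamma,\Sigma)$ in which $Y$ is a test process and $v,\Gamma,\Sigma^\iota$
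are progressively measurable, with values in $\R^{n'}$, $\R^{n'\times n}$ and
$\R^{n\times n}$, and $|v|\le1$, $|\Gamma|\le K$, $|\Sigma^\iota|\le K$. For a
regular pair $\alpha=(\beta,\psi)$ put
\[
A^\alpha_t=\big(\partial_i\beta(t,Y_t)+\partial_i\psi(t,Y_t)v_t\big)
\mathbf e_i^\top+\psi(t,Y_t)\Gamma_t ,
\]
and let $\Phi^\alpha(r,t)$, $t\ge r$, be the solution of
\begin{equation}\label{Phi}
d_t\Phi=A^\alpha_t\Phi\,dt+\sum_\iota\Sigma^\iota_t\Phi\,dW^\iota_t,\qquad
\Phi(r,r)=I .
\end{equation}

\begin{lemma}\label{jac}
Take a linear datum on $[s,T]$ and regular pairs $\alpha,\alpha'$ with
$V_\alpha,V_{\alpha'}\in\FB(\delta,\gamma)$. Then
\begin{align}
\|\Phi^\alpha(r,t)\|_8&\le C'(r-s)^{-1/32}&&(s<r\le t\le T),\label{jac1}\\
\|\Phi^\alpha(r,t)-\Phi^{\alpha'}(r,t)\|_6
&\le C'_\epsilon[V_{\alpha-\alpha'}]^{1/432}
&&(s+\epsilon\le r\le t\le T).\label{jac2}
\end{align}
\end{lemma}

\begin{proof}
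Let $\eta$ and $\eta'$ be corresponding columns of $\Phi^\alpha(r,\cdot)$ and
$\Phi^{\alpha'}(r,\cdot)$. We have $A^\alpha=\partial_i\Lambda^i+A$ with
$\Lambda^i=\beta\mathbf e_i^\top$ and
$|A|\le|\nabla\psi|+K|\psi|\le V_\alpha+K^2$. So Lemma \ref{energy} applies to
$\eta$, with $|M_r|=\rho_r$. For $m=8k$, estimates \eqref{trace}, \eqref{en2}
and \eqref{wrho} give
\[
\E|\eta_t|^{8k}\le C\|wM_t\|\le C\|w\rho_r\|\le C'(r-s)^{-k/4}.
\]
This proves \eqref{jac1}.

Now let $r\ge s+\epsilon$ and $V=V_{\alpha-\alpha'}\in\FB(4\delta,4\gamma)$.
Lemma \ref{energy} also applies to $\Xi=(\eta,\eta')\in\R^{2n}$, with
$V_1=V_\alpha+V_{\alpha'}$. Put $M^{(m)}=\D_t[\Xi^{\otimes m}]$. For $m=2,4$ and
$\varpi=w,w^2$, the left side of \eqref{en2} on $[r,T]$ is at most
$C'_\epsilon$. The conditional Cauchy--Schwarz inequality and \eqref{trace}
give $|M^{(2)}|^2\le C\rho|M^{(4)}|$. Hence, by \eqref{occ2},
\[
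Q:=\int_r^T\!\!\int Vw^2|M^{(2)}|^2
\le C\Big(\int_r^T\!\!\int V\rho^2\Big)^{1/2}
\Big(\int_r^T\!\!\int Vw^4|M^{(4)}|^2\Big)^{1/2}\le C'_\epsilon[V]^{1/6}.
\]

The difference $\zeta=\eta-\eta'$ solves the equation of $\eta$ with
$\zeta_r=0$ and with the source
\[
e=\partial_i(\beta-\beta')(t,Y_t)\,\eta'_i+\tilde A\eta',\qquad
|\tilde A|\le(V+KV^{1/2})(t,Y_t).
\]
We apply \eqref{en} to $M=\D_t[\zeta\otimes\zeta]$ with $\varpi=w$. Write
$N_{iq}=\D_t[\eta'_i\zeta_q]$. The first part of $e$ contributes
\[
2\sum_{p,q}\int w^2\,\partial_i(\beta-\beta')_p\,N_{iq}M_{pq}
=-2\sum_{p,q}\int(\beta-\beta')_p\,\partial_i\big(w^2N_{iq}M_{pq}\big)
\]
to $\int w^2\langle S,M\rangle$. All $M_{pq}$ and $N_{iq}$ are fixed linear
combinations of entries of $M^{(2)}$, and
$\D_t[|\eta'||\zeta|]\le C|M^{(2)}|$. Therefore
\begin{align*}
\int_r^T\Big|\int w^2\langle S,M\rangle\Big|\,dt
&\le C\int_r^T\!\!\int w^2\Big(V^{1/2}|M^{(2)}|
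\big(|\nabla M^{(2)}|+|M^{(2)}|\big)+V|M^{(2)}|^2\Big)\\
&\le C'_\epsilon(Q^{1/2}+Q)\le C'_\epsilon[V]^{1/12},
\end{align*}
where we used $[V]\le C$. Gronwall's inequality gives
$\E|\zeta_t|^2\le C\|wM_t\|\le C'_\epsilon[V]^{1/24}$. Since
$\|\zeta_t\|_6\le\|\zeta_t\|_2^{1/9}\|\zeta_t\|_8^{8/9}$, we obtain
\eqref{jac2}.
\end{proof}

\section{Formulation of the problem}\label{s3}

From here on $(\F_t)$ is the augmented filtration of $W$. Let
$\mathcal U[0,T]$ be the set of progressively measurable $U$-valued processes.
We write $b^u(t,x)=b(t,x,u_t)$, and similarly for the other coefficients. The
drift $B$ and the running cost $L$ are given by \eqref{BL}. There $b$ takes
values in $\R^{n'}$, $\alpha=(\beta,\psi)$ is a pair, and
$\alpha^0=(\beta^0,\psi^0)$ is a pair with values in $\R\times\R^{1\times n'}$.
We make the following assumptions.

\begin{enumerate}
\item[\textbf{(A1)}] The field $\sigma$ and, for each $u\in\mathcal U[0,T]$,
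the fields $b^u,f^u$ are progressively measurable and $C^1$ in $x$. The
function $h$ is $\F_T$-measurable and $C^1$ in $x$, and $G\in C^1(\R^n)$. For
each $u$, for a.e.\ $(t,\omega)$ and all $x$,
\[
|b^u|\le1,\qquad|b^u_x|+|\sigma|+|\sigma_x|\le K,\qquad
|f^u|+|f^u_x|+|h|+|h_x|\le K(1+|x|)^K .
\]
\item[\textbf{(A2)}] $\pi\sigma(t,x)=\varsigma(t,\pi x)$, where $\varsigma$ is
deterministic and $\varsigma\varsigma^\top\ge\nu I$.
\item[\textbf{(A3)}] $V_\alpha\in\FB(\delta_*,\gamma)$ and
$V_{\alpha^0}\in\FB(\delta',\gamma)$ for some $\gamma$ and some
$\delta'<\infty$, where $\delta_*=\frac12\delta(n+1,\nu)$.
\end{enumerate}

We write $B_j$ and $L_j$ for \eqref{BL} with $\alpha_j$ and $\alpha^0_j$ in
place of $\alpha$ and $\alpha^0$.

\begin{definition}\label{sol}
Let $s<T$, let $\xi$ be $\F_s$-measurable with moments of all orders, and let
$u\in\mathcal U[0,T]$. A \emph{solution from $(s,\xi)$} is a continuous adapted
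process $X$ such that, almost surely,
\[
\int_s^T|B^u(t,X_t)|\,dt<\infty,\qquad
\int_\tau^T|B^u(t,X_t)|^2dt<\infty\quad\text{for all }\tau>s,
\]
and $X_t=\xi+\int_s^tB^u(r,X_r)\,dr+\int_s^t\sigma(r,X_r)\,dW_r$ on $[s,T]$.
\end{definition}

\begin{theorem}\label{wp}
Assume \textup{(A1)--(A3)}. For all $s,\xi,u$ as in Definition \ref{sol} there
is exactly one solution $X$ from $(s,\xi)$. For every $p<\infty$, it is the
limit in $L^p(\Omega;C([s,T]))$ of the solutions with drift $B^u_j$. The
variable $\int_s^TL^u(t,X_t)\,dt$ has moments of all orders.
\end{theorem}

Thus \eqref{cost} is finite for every control.

\paragraph{Problem (S).} \emph{Find $\bar u\in\mathcal U[0,T]$ that minimizes
$\J$.}

\paragraph{A reduction.} Choose $c_0\in(0,1]$ with $c_0\delta'\le\delta_*$. Add
to the state a coordinate $Z$, started from $0$, with
$dZ=c_0(\beta^0+\psi^0b)\,dt$. Replace $h$ by $h+z/c_0$ and $L$ by $f$. The
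cost is unchanged, and the enlarged pair has its potential in
$\FB(\delta(n+1,\nu),2\gamma)$. After renaming $n,K,\gamma$, we may therefore
assume in all proofs that
\begin{equation}\label{red}
L=f,\qquad V_\alpha\in\FB(\delta,\gamma),\qquad\delta=\delta(n,\nu).
\end{equation}
The original state equation also satisfies the condition on $V_\alpha$ in
\eqref{red}, so the uniqueness proof below applies to it as well.

Let $\alpha'=(\beta',\psi')$ be a regular pair with
$V_{\alpha'}\in\FB(\delta,\gamma)$. Let $\hat b$ be any random field with the
properties required of $b^u$ in (A1). We denote by $X[\alpha';s,\xi,\hat b]$
the solution from $(s,\xi)$ of the Lipschitz equation with drift
$\beta'+\psi'\hat b$ and diffusion $\sigma$. Since
$|\beta'+\psi'\hat b|^2\le2V_{\alpha'}$, its projection is a test process. Its
linearized equation is \eqref{Phi} for the pair $\alpha'$ and the linear datum
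\begin{equation}\label{datum}
\big(\pi X_t,\ \hat b(t,X_t),\ \hat b_x(t,X_t),\ \sigma_x(t,X_t)\big).
\end{equation}

\begin{lemma}\label{stab}
Let $X'=X[\alpha';s,\xi,\hat b]$ and $X''=X[\alpha'';s,\xi,\hat b]$ be two such
processes. Then
\[
\|X'_t-X'_r\|_p\le C|t-r|^{1/2},\qquad
\sup_t\|X'_t-X''_t\|_1\le C'[V_{\alpha''-\alpha'}]^{1/(4k+4)}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{kac}. For $\lambda\in[0,1]$, let
$X^\lambda$ be the solution for the pair $(1-\lambda)\alpha'+\lambda\alpha''$.
The potential of this pair is in $\FB(\delta,\gamma)$ by convexity. Let
$\Phi^\lambda$ solve the linearized equation of $X^\lambda$. Then
\[
\partial_\lambda X^\lambda_t=\int_s^t\Phi^\lambda(r,t)e_r\,dr,\qquad
|e_r|^2\le2V_{\alpha''-\alpha'}(r,\pi X^\lambda_r).
\]
It follows that
\[
\E|\partial_\lambda X_t^\lambda|\le
\Big(\int_s^t(r-s)^{-1/4}\,\E|\Phi^\lambda(r,t)|^2dr\Big)^{1/2}
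\Big(\E\int_s^T(r-s)^{1/4}|e_r|^2dr\Big)^{1/2}.
\]
Apply \eqref{jac1} and \eqref{occ}, and integrate in $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
We assume \eqref{red} and omit $u$ from the notation.

\emph{Existence.} Let $X^j=X[\alpha_j;s,\xi,b]$. By Lemma \ref{stab} and
\eqref{moll}, $X^j_t$ is Cauchy in $L^1$ for each $t$. By Kolmogorov's
criterion, the $\frac14$-H\"older norms of the $X^j$ are bounded in every
$L^p$. So $X^j$ converges in every $L^p(\Omega;C([s,T]))$ to a process $X$.

For $t>s$, the densities of $\pi X^j_t$ are bounded in $L^2$. They therefore
converge weakly to a density of $\pi X_t$. Hence
$\E F(\pi X_t)\le\liminf_j\E F(\pi X^j_t)$ for every Borel $F\ge0$, and
\begin{equation}\label{inherit}
\text{\eqref{occ} and \eqref{fixed} also hold for }Y=\pi X .
\end{equation}
This gives the integrability required in Definition \ref{sol}. By \eqref{occ}
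and the Cauchy--Schwarz inequality, both
\[
\E\int_s^T|(B_j-B_i)(t,X^j_t)|\,dt\qquad\text{and}\qquad
\E\int_s^T|(B_i-B)(t,X_t)|\,dt
\]
tend to zero as $i,j\to\infty$. Each $B_i$ is Lipschitz, so we can pass to the
limit in the equation. Thus $X$ is a solution. The assertion on the running
cost follows from the reduction and (A1).

\emph{Uniqueness.} Let $X$ be any solution from $(s,\xi)$. Put $Y=\pi X$ and
$e^i_t=(B-B_i)(t,X_t)$, and fix $\tau\in(s,T)$.

\emph{Step 1: $\int_\tau^T|e^i_t|^2dt\to0$ in probability.} Take
$s'\in(s,\tau)$. Let $T_R$ be the first time at which
$\int_{s'}^t|B(r,X_r)|^2dr$ reaches $R$, or $T$ if there is none. By Girsanov's
theorem there is an equivalent measure $\mathbb Q$ under which $Y$ agrees on
$[s',T_R]$ with a driftless diffusion $Y^\circ$ with coefficient $\varsigma$.
Aronson's bound gives
\[
\E_{\mathbb Q}\int_\tau^T(V_{\alpha-\alpha_i}w^{-2})(t,Y^\circ_t)\,dt
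\le C(\tau-s')^{-k/2}[V_{\alpha-\alpha_i}]\to0 .
\]
The paths of $Y^\circ$ are bounded, and $\PP(T_R=T)\to1$ as $R\to\infty$. The
claim follows.

\emph{Step 2: approximation after time $\tau$.} Fix $R$, and put
$\Omega_R=\{|X_\tau|\le R\}$ and $\xi'=X_\tau\one_{\Omega_R}$. We show that for
$t\ge\tau$,
\begin{equation}\label{after}
X[\alpha_i;\tau,\xi',b]_t\to X_t\quad\text{in probability on }\Omega_R .
\end{equation}
By Step 1 there are $\epsilon_i\in(0,1]$ with $\epsilon_i\to0$ and
$\PP(\int_\tau^T|e^i|^2dt\ge\epsilon_i^2)\to0$. Fix $i$. Let $e$ equal $e^i$
until $\int_\tau^t|e^i|^2dr$ reaches $\epsilon_i^2$, and zero afterwards. Split
$e$ by setting
\[
v_t=\varsigma^\top(\varsigma\varsigma^\top)^{-1}(t,Y_t)\,\pi e_t,\qquad
e'_t=e_t-\sigma(t,X_t)v_t .
\]
Then $\pi e'=0$ and $|v|+|e'|\le C|e|$. For $\lambda\in[0,1]$, the process
$W^\lambda=W+\lambda\int_\tau^\cdot v\,dt$ is a Brownian motion under an
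equivalent measure $\PP^\lambda$. The densities $d\PP^\lambda/d\PP$ and
$d\PP/d\PP^\lambda$ have moments of all orders, bounded uniformly in $\lambda$
and $i$. Let $X^\lambda$ solve
\[
dX^\lambda=\big(B_i(t,X^\lambda)+\lambda e'\big)dt
+\sigma(t,X^\lambda)\,dW^\lambda,\qquad X^\lambda_\tau=\xi' .
\]
For $\lambda=0$ this is $X[\alpha_i;\tau,\xi',b]$. For $\lambda=1$, uniqueness
for Lipschitz equations shows that it equals $X$ on
$\Omega_R\cap\{\int_\tau^T|e^i|^2dt<\epsilon_i^2\}$.

Changing $\lambda$ to $\lambda'$ adds the drift
$(\lambda'-\lambda)(e'+\sigma v)$, whose norm in $L^2(\tau,T)$ is at most
$C|\lambda'-\lambda|\epsilon_i$. The classical estimates under $\PP^\lambda$
thus show that $\lambda\mapsto X^\lambda_t$ is Lipschitz and differentiable in
$L^2(\PP)$, with
\[
\partial_\lambda X^\lambda_t=\int_\tau^t\Phi^\lambda(r,t)
\big(e'_r+\sigma(r,X^\lambda_r)v_r\big)dr .
\]
Here $\Phi^\lambda$ solves \eqref{Phi}, driven by $W^\lambda$, for the pair
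$\alpha_i$ and the datum \eqref{datum} of $X^\lambda$. Since $\pi e'=0$, the
projection $\pi X^\lambda$ is a test process under $\PP^\lambda$. So
\eqref{jac1} holds under $\PP^\lambda$, and H\"older's inequality gives
$\|\Phi^\lambda(r,t)\|_2\le C_R(r-\tau)^{-1/32}$ under $\PP$. Hence
$\E|\partial_\lambda X^\lambda_t|\le C_R\epsilon_i$, which proves
\eqref{after}.

\emph{Step 3: the initial time.} By \eqref{after}, Lemma \ref{stab} and Fatou's
lemma,
\[
\E\big[1\wedge|X_t-X[\alpha_j;\tau,X_\tau,b]_t|\big]
\le C_R[V_{\alpha-\alpha_j}]^{1/(4k+4)}+\PP\big(\sup_r|X_r|>R\big),
\]
where $C_R$ does not depend on $\tau$. As $\tau\downarrow s$, we have
$X_\tau-X^j_\tau\to0$. Since $B_j$ is Lipschitz,
$X[\alpha_j;\tau,X_\tau,b]_t\to X^j_t$ in probability. Let $\tau\downarrow s$,
then $j\to\infty$, then $R\to\infty$. We find that $X_t=\lim_jX^j_t$ in
probability, so $X$ is the solution constructed above.
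\end{proof}

We record a consequence. Suppose that $j_l\to\infty$, that $\xi_l\to\xi$ in
every $L^p$, and that the fields $\hat b_l$ agree with $b^u$ outside
deterministic sets of times whose measures tend to zero. If $X$ is the
solution from $(s,\xi)$ for $u$, then
\begin{equation}\label{conv}
\sup_t\big\|X[\alpha_{j_l};s,\xi_l,\hat b_l]_t-X_t\big\|_p\to0
\qquad\text{for all }p<\infty .
\end{equation}
Indeed, by Lemma \ref{stab}, replacing $\alpha_{j_l}$ and $\alpha$ by a fixed
$\alpha_i$ causes an error in $L^1$ that is small when $i$ and $l$ are large.
For fixed $\alpha_i$ the convergence is classical. Finally, all moments are
bounded, so convergence in $L^1$ implies convergence in $L^p$.

\section{Necessary Condition for Optimality}\label{s4}

Let $(\bar u,\bar X)$ be an optimal pair, and let $X^{\tau,\xi}$ be the solution
from $(\tau,\xi)$ for the control $\bar u$. Define
\begin{equation}\label{FK}
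\bar\theta(\tau,\xi)=\E_\tau\Big[\int_\tau^TL^{\bar u}(t,X_t^{\tau,\xi})\,dt
+h(X_T^{\tau,\xi})\Big],\qquad
\bar g(\tau,\xi)=\E_\tau\big[X_T^{\tau,\xi}\big].
\end{equation}
Under the smoothness hypotheses of \cite{AA}, the Feynman--Kac representation
\cite[Theorem 2.2]{AA} identifies $\bar\theta$ with the classical solution of
\begin{equation}\label{BSPDE}
d\bar\theta=-\Big\{\langle\bar\theta_x,B^{\bar u}\rangle
+\tfrac12\operatorname{tr}[\sigma\sigma^\top\bar\theta_{xx}]
+\operatorname{tr}[\bar\zeta_x\sigma]+L^{\bar u}\Big\}dt+\bar\zeta^\top dW,
\qquad\bar\theta(T,\cdot)=h .
\end{equation}
Likewise $\bar g^i$ is the solution with $L=0$ and terminal value $x_i$. In our
setting \eqref{FK} is the definition. We do not claim that \eqref{BSPDE} has a
classical solution.

\begin{definition}
A field $\theta$ as in \eqref{FK} is \emph{differentiable in mean} at
$(\tau,\xi)$ if there is an integrable random vector $\theta_x(\tau,\xi)$ with
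\[
\E\big|\theta(\tau,\xi+x)-\theta(\tau,\xi)
-\langle\theta_x(\tau,\xi),x\rangle\big|=o(|x|)\qquad\text{as }x\to0
\text{ in }\R^n .
\]
\end{definition}

This vector is unique. For a classical solution it is the classical gradient.

\begin{theorem}[Stochastic Maximum Principle]\label{main}
Assume \textup{(A1)--(A3)}, and let $(\bar u,\bar X)$ be an optimal pair of
Problem \textup{(S)}.
\begin{enumerate}
\item[(i)] For every $t\in(0,T)$, the fields $\bar\theta$ and $\bar g^i$ are
differentiable in mean at $(t,\bar X_t)$. The process
\[
p_t=\bar\theta_x(t,\bar X_t)
+\sum_{i=1}^nG_{x_i}(\E\bar X_T)\,\bar g^i_x(t,\bar X_t)
\]
has a progressively measurable version.
\item[(ii)] Let $(p^j,q^j)$ solve the following linear equation along the
optimal pair, where $\sigma^\iota$ are the columns of $\sigma$:
\begin{equation}\label{BSDE}
\begin{aligned}
dp^j_t&=-\Big\{(B^{\bar u}_j)_x(t,\bar X_t)^\top p^j_t
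+\sum_\iota\sigma^\iota_x(t,\bar X_t)^\top q^{j,\iota}_t
+(L^{\bar u}_j)_x(t,\bar X_t)\Big\}dt+q^j_t\,dW_t,\\
p^j_T&=h_x(\bar X_T)+G_x(\E\bar X_T).
\end{aligned}
\end{equation}
Then $\sup_{\tau\le t<T}\|p^j_t-p_t\|_4\to0$ for every $\tau\in(0,T)$.
\item[(iii)] For every $u\in\mathcal U[0,T]$, and in particular for every
constant control,
\begin{equation}\label{MP}
\langle B(t,\bar X_t,u_t)-B(t,\bar X_t,\bar u_t),p_t\rangle
+L(t,\bar X_t,u_t)-L(t,\bar X_t,\bar u_t)\ge0
\quad dt\otimes d\PP\text{-a.e.}
\end{equation}
If $b$ and $f$ are continuous in the control, then, $dt\otimes d\PP$-a.e.,
$\bar u_t$ minimizes $v\mapsto\langle B(t,\bar X_t,v),p_t\rangle+L(t,\bar X_t,v)$
over $U$.
\end{enumerate}
The optimal value is $\J(\bar u)=\bar\theta(0,x_0)+G(\bar g(0,x_0))$.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains the variational inequality and the value formula
of \cite[Theorem 4.2]{AA}, including the case of a random and degenerate
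$\sigma$. The bounds in \cite{AA} are imposed on each control separately, but
they are automatically uniform. Otherwise one could paste controls with larger
and larger bounds, on disjoint progressive sets of positive measure, into one
control with no bound. Now add a first coordinate $Y=W^1$ on which nothing
depends, and take $k=1$. Let $\beta,\beta^0,\psi^0$ vanish. Write the drift as
$\psi b$ with a constant matrix $\psi$ and $|b|\le1$. Then $V_\alpha$ is
constant and (A1)--(A3) hold.
\end{remark}

\begin{remark}
Compared with \cite{MT}, the state may have any dimension, the noise may be
multiplicative and partly degenerate, and $U$ need not be convex. The drift may
be unbounded of critical order, also in its controlled part, and the running
cost may be discontinuous. On the other hand, we do not treat controlled
diffusion, jumps, or the discontinuous multipliers of \cite{BLKM}. Example
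\ref{exjump} shows that assertion (i) fails for such multipliers. The constant
$\delta_*$ has not been optimized.
\end{remark}

\section{A Proof of Theorem \ref{main}}\label{s5}

We use the reduction \eqref{red}. It adds $z/c_0$ to $\bar\theta$ and appends
the constant component $1/c_0$ to $p$ and $p^j$. So the theorem for the enlarged
system gives the theorem for the original one.

Let $\bar{\mathsf d}$ be the quadruple \eqref{datum} formed with $\bar X$ and
$b^{\bar u}$. Let $\Phi_j$ solve \eqref{Phi} for $\bar{\mathsf d}$ and the pair
$\alpha_j$. Since $\pi\bar X$ need not be a test process, we estimate $\Phi_j$
by approximation.

Fix $\tau\in(0,T)$. A sequence of linear data $\mathsf d_l$ on $[0,T]$ is
\emph{approximating} if the initial values of its test processes are uniformly
bounded and $\mathsf d_l\to\bar{\mathsf d}$ in measure on $[\tau,T]\times\Omega$.
The data of $\bar X^l:=X[\alpha_l;0,x_0,b^{\bar u}]$ form such a sequence. Write
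\[
\|\Psi\|_{(\tau)}=\sup_{\tau\le r\le t\le T}\|\Psi(r,t)\|_6 .
\]

\begin{lemma}\label{first}
There is a jointly measurable matrix field $\Phi(r,t)$, $0<r\le t\le T$, such
that $\|\Phi\|_{(\tau)}<\infty$ and $\|\Phi_j-\Phi\|_{(\tau)}\to0$ for every
$\tau\in(0,T)$. Moreover, let $\mathsf d_l$ be approximating, and let
$\Psi_{j,l}$ solve \eqref{Phi} for $\mathsf d_l$ and $\alpha_j$. Then
$\|\Psi_{j_l,l}-\Phi\|_{(\tau)}\to0$ whenever $j_l\to\infty$.
\end{lemma}

\begin{proof}
For fixed $j$, the coefficients of the equation for $\Psi_{j,l}$ are bounded
and converge in measure to those for $\Phi_j$. So
$\|\Psi_{j,l}-\Phi_j\|_{(\tau)}\to0$ as $l\to\infty$. By \eqref{jac2},
\[
\|\Psi_{i,l}-\Psi_{j,l}\|_{(\tau)}\le C'_\tau[V_{\alpha_i-\alpha_j}]^{1/432}
\qquad\text{uniformly in }l .
\]
Letting $l\to\infty$ shows that $(\Phi_j)$ is Cauchy for every
$\|\cdot\|_{(\tau)}$. A sufficiently fast subsequence converges almost surely
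for each $(r,t)$, which gives a jointly measurable limit $\Phi$. For the last
assertion write
\[
\Psi_{j_l,l}-\Phi=(\Psi_{j_l,l}-\Psi_{i,l})+(\Psi_{i,l}-\Phi_i)+(\Phi_i-\Phi),
\]
and let first $l$ and then $i$ tend to infinity.
\end{proof}

For $u\in\mathcal U[0,T]$ and $0<\varepsilon<T-\tau$, let $u^\varepsilon$ equal
$u$ on $[\tau,\tau+\varepsilon)$ and $\bar u$ elsewhere. Its state
$X^\varepsilon$ agrees with $\bar X$ on $[0,\tau]$. Put
\[
\Delta B_r=(B^u-B^{\bar u})(r,\bar X_r),\qquad
\Delta f_r=(f^u-f^{\bar u})(r,\bar X_r).
\]

\begin{lemma}\label{expand}
For every $\tau\in(0,T)$,
\begin{equation}\label{exp1}
\sup_{t\ge\tau}\big\|X_t^{\tau,\bar X_\tau+x}-\bar X_t-\Phi(\tau,t)x\big\|_6
=o(|x|).
\end{equation}
For a.e.\ $\tau\in(0,T)$ and every $u$, we have
$\int_\tau^{\tau+\varepsilon}\|\Delta B_r\|_{4/3}\,dr=O(\varepsilon)$ and
\begin{equation}\label{exp2}
\sup_{t\ge\tau}\Big\|X^\varepsilon_t-\bar X_t
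-\int_\tau^{(\tau+\varepsilon)\wedge t}\Phi(r,t)\Delta B_r\,dr\Big\|_{12/11}
=o(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_l\to0$ with $x_l\ne0$. For $\lambda\in[0,1]$ put
\[
X^{l,\lambda}=X[\alpha_{j_l};\tau,\bar X^{j_l}_\tau+\lambda x_l,b^{\bar u}].
\]
By \eqref{conv}, we can choose $j_l\ge l$ so large that $X^{l,1}$ and $X^{l,0}$
are within $|x_l|^2$ of $X^{\tau,\bar X_\tau+x_l}$ and $\bar X$ in $L^6$,
uniformly in $t$. If $\Psi^{l,\lambda}$ solves the linearized equation of
$X^{l,\lambda}$, then
\[
X^{l,1}_t-X^{l,0}_t=\int_0^1\Psi^{l,\lambda}(\tau,t)x_l\,d\lambda .
\]
Extend $X^{l,\lambda}$ to $[0,\tau]$ as $\bar X^{j_l}+\lambda x_l$. Its
projection is then a test process on all of $[0,T]$: before time $\tau$ we
translate $\varsigma$ and $V_0$ by $\lambda\pi x_l$. By \eqref{conv}, the data of
$X^{l,\lambda_l}$ are approximating for every sequence $\lambda_l$ in $[0,1]$.
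Lemma \ref{first} gives $\sup_\lambda\|\Psi^{l,\lambda}-\Phi\|_{(\tau)}\to0$, and
\eqref{exp1} follows.

For the second part put $\mu_i(r)=\|(\psi-\psi_i)(r,\cdot)/w\|$. By
\eqref{moll}, $\mu_i\to0$ almost everywhere and in $L^1(0,T)$. Let $\tau$ be a
Lebesgue point of every $\mu_i$ at which $\mu_i(\tau)\to0$. By \eqref{inherit},
\begin{equation}\label{DB}
\|\Delta B_r\|_{4/3}\le2\sup|\psi_1|+C'_\tau\mu_1(r),\qquad r\ge\tau ,
\end{equation}
which gives the bound $O(\varepsilon)$. Let $\varepsilon_l\downarrow0$, and now
put
\[
X^{l,\lambda}=X\big[\alpha_{j_l};0,x_0,(1-\lambda)b^{\bar u}
+\lambda b^{u^{\varepsilon_l}}\big].
\]
Choose $j_l\ge l$ so large that $\int_0^T\mu_{j_l}dr\le\varepsilon_l^2$, and
that $X^{l,1}$ and $X^{l,0}$ are within $\varepsilon_l^2$ of $X^{\varepsilon_l}$
and $\bar X$ in $L^2$, uniformly in $t$. Differentiation in $\lambda$ gives
\[
X^{l,1}_t-X^{l,0}_t=\int_0^1\!\!\int_\tau^{(\tau+\varepsilon_l)\wedge t}
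\Psi^{l,\lambda}(r,t)\,\Delta^{l,\lambda}_r\,dr\,d\lambda,\qquad
\Delta^{l,\lambda}_r=(B^u_{j_l}-B^{\bar u}_{j_l})(r,X^{l,\lambda}_r),
\]
where $\Psi^{l,\lambda}$ solves the linearized equation of $X^{l,\lambda}$. As
before, \eqref{conv} and Lemma \ref{first} give
\[
\sup_{\lambda,r}\|X^{l,\lambda}_r-\bar X_r\|_2\to0,\qquad
\sup_\lambda\|\Psi^{l,\lambda}-\Phi\|_{(\tau)}\to0 .
\]
In $\Delta^{l,\lambda}$ and $\Delta B$, replace $\psi_{j_l}$ and $\psi$ by a fixed
$\psi_i$. By \eqref{fixed} and \eqref{inherit},
\[
\|\Delta^{l,\lambda}_r-\Delta B_r\|_{4/3}
\le C'_\tau\big(\mu_{j_l}(r)+\mu_i(r)\big)
+C_i\|X^{l,\lambda}_r-\bar X_r\|_2 .
\]
Therefore, for every $i$,
\[
\limsup_l\,\sup_\lambda\frac1{\varepsilon_l}\int_\tau^{\tau+\varepsilon_l}
\|\Delta^{l,\lambda}_r-\Delta B_r\|_{4/3}\,dr\le C'_\tau\mu_i(\tau).
\]
The left side is thus zero. H\"older's inequality with
$\frac16+\frac34=\frac{11}{12}$ gives \eqref{exp2}.
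\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\bar h_x=h_x(\bar X_T)$ and $\bar f_x(t)=f^{\bar u}_x(t,\bar X_t)$. We
first linearize the cost. Suppose that processes $\tilde X^\varepsilon$ on
$[\tau,T]$ have uniformly bounded moments of all orders, and that
$\chi=\tilde X^\varepsilon-\bar X$ satisfies
$\sup_t\|\chi_t\|_{12/11}=O(\varepsilon)$. By continuity and polynomial growth,
$\int_0^1h_x(\bar X_T+\lambda\chi_T)\,d\lambda\to\bar h_x$ in $L^{12}(\Omega)$.
The same holds for $f^{\bar u}_x$ in $L^{12}([\tau,T]\times\Omega)$. Hence, in
$L^1(\Omega)$,
\begin{multline}\label{lin}
h(\tilde X^\varepsilon_T)-h(\bar X_T)
+\int_\tau^T\big(f^{\bar u}(t,\tilde X^\varepsilon_t)
-f^{\bar u}(t,\bar X_t)\big)dt\\
=\langle\bar h_x,\chi_T\rangle+\int_\tau^T\langle\bar f_x(t),\chi_t\rangle\,dt
+o(\varepsilon).
\end{multline}

\emph{Proof of \textup{(i)} and \textup{(ii)}.} By uniqueness,
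$X^{\tau,\bar X_\tau}=\bar X$ on $[\tau,T]$. So \eqref{exp1} and \eqref{lin}
show that the fields are differentiable in mean, with
\[
\bar\theta_x(\tau,\bar X_\tau)=\E_\tau\Big[\Phi(\tau,T)^\top\bar h_x
+\int_\tau^T\Phi(\tau,t)^\top\bar f_x(t)\,dt\Big],\qquad
\bar g^i_x(\tau,\bar X_\tau)=\E_\tau\big[\Phi(\tau,T)^\top\mathbf e_i\big].
\]
Consequently,
\begin{equation}\label{prep}
p_r=\E_r\Big[\Phi(r,T)^\top\big(\bar h_x+G_x(\E\bar X_T)\big)
+\int_r^T\Phi(r,t)^\top\bar f_x(t)\,dt\Big].
\end{equation}
The linear part of \eqref{BSDE} has bounded coefficients. It\^o's formula for
$\Phi_j(r,t)^\top p^j_t$ shows that $p^j_r$ is given by \eqref{prep} with
$\Phi_j$ in place of $\Phi$. Lemma \ref{first} and H\"older's inequality give
(ii). A sufficiently fast subsequence of the continuous adapted processes
$p^j$ converges almost surely at each $t\in(0,T)$. Its limit, set to zero where
it does not exist, is a progressively measurable version of $p$.

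\emph{Proof of \textup{(iii)}.} Let $\tau$ be a time at which the second part
of Lemma \ref{expand} holds. Then
$\sup_t\|X^\varepsilon_t-\bar X_t\|_{12/11}=O(\varepsilon)$. By (A1) and
H\"older's inequality,
\[
\E\int_\tau^{\tau+\varepsilon}
\big|(f^u-f^{\bar u})(r,X^\varepsilon_r)-\Delta f_r\big|\,dr=O(\varepsilon^2).
\]
Combine this with \eqref{lin}, the differentiability of $G$ and \eqref{exp2}.
By Fubini's theorem and \eqref{prep},
\begin{equation}\label{Jexp}
\J(u^\varepsilon)-\J(\bar u)=\int_\tau^{\tau+\varepsilon}\E\mathcal H^u_r\,dr
+o(\varepsilon),\qquad
\mathcal H^u_r:=\langle p_r,\Delta B_r\rangle+\Delta f_r .
\end{equation}
By (ii) and \eqref{DB}, the function $r\mapsto\E|\mathcal H^u_r|$ is locally
integrable on $(0,T]$.

Let $u'$ equal $u$ on the progressive set $\{\mathcal H^u<0\}$ and $\bar u$
elsewhere. Then $\mathcal H^{u'}=\min(\mathcal H^u,0)$. Apply \eqref{Jexp} to
$u'$. The optimality of $\bar u$ and Lebesgue's differentiation theorem give
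$\E\min(\mathcal H^u_\tau,0)\ge0$ for a.e.\ $\tau$. This is \eqref{MP}. If $b$
and $f$ are continuous in the control, apply \eqref{MP} to the constant controls
in a countable dense subset of $U$. The formula for $\J(\bar u)$ is \eqref{FK}
at $(0,x_0)$.
\end{proof}

\section{Examples and Sharpness of the Assumptions}\label{s6}

\subsection{Admissible singularities}

Let $V\in L^q(0,T;L^p(\R^k))$ with $1\le p\le\infty$, $1\le q<\infty$ and
$k/p+2/q\le2$. The inequalities of H\"older, Gagliardo--Nirenberg and Young
give, for every $\delta_1>0$,
\[
\int V\xi^2\le C\|V(t)\|_{L^p}\|\nabla\xi\|^{k/p}\|\xi\|^{2-k/p}
\le\delta_1\|\nabla\xi\|^2+C_{\delta_1}\|V(t)\|_{L^p}^{2p/(2p-k)}\|\xi\|^2 .
\]
The exponent $2p/(2p-k)$, read as $1$ when $p=\infty$, is at most $q$. So
finite sums of such potentials satisfy (A3) \emph{whatever their size}. This
covers:
\begin{itemize}
\item all bounded measurable $\beta$ and $\beta^0$;
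\item all $\beta,\beta^0\in L^q(0,T;L^p(\R^k))$ with $2\le p\le\infty$,
$2\le q<\infty$ and $k/p+2/q\le1$, equality included;
\item for $k=1$, all time-independent $\beta,\beta^0\in L^2(\R)$, and all bounded
time-independent $\psi,\psi^0$ with weak derivative in $L^1(\R)$.
\end{itemize}

\begin{example}[A controlled Hardy drift]
Let $k=n=d\ge3$, $U=\{0,1\}$ and $c>0$, and consider
\[
dX_t=-c\,u_t\frac{X_t}{|X_t|^2}\,dt+dW_t,\qquad L(t,x,u)=\lambda_tu .
\]
Here $\lambda$ is any bounded progressively measurable process, and $h,G$ are
as in (A1). Take $b=u$ and $\psi=-cy/|y|^2$, with $\psi(0)=0$. Then
$V_\alpha=(c^2+c\sqrt k)|y|^{-2}$. By Hardy's inequality, (A3) holds if
$4(c^2+c\sqrt k)\le(k-2)^2\delta_*$. For every $x_0$, the origin included, an
optimal control then satisfies, almost everywhere,
\[
\bar u_t=1\ \text{ if }\ c\langle p_t,\bar X_t\rangle>\lambda_t|\bar X_t|^2,
\qquad
\bar u_t=0\ \text{ if }\ c\langle p_t,\bar X_t\rangle<\lambda_t|\bar X_t|^2 .
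\]
\end{example}

\subsection{Counterexamples}

In the examples below $x_0=0$, the time $\tau\in(0,T)$ is fixed, and all data
that are not mentioned are zero.

\begin{example}[Smallness is needed]
This obstruction is well known; see \cite{BFGM,KM}. Let $k=n=d\ge3$, $\sigma=I$
and $\beta=-cy/|y|^2$ with $c>k/2$. This drift is form-bounded, with a large
bound. By the occupation formula for its first coordinate, a solution would
spend zero time at the origin. It\^o's formula would then give
$|X_t|^2=(k-2c)t+2\int_0^t\langle X,dW\rangle$. This is impossible, since the
left side is nonnegative.
\end{example}

\begin{example}[The exponent $2$ is exact]
Let $n=2$ and $k=d=1$, and let $\phi\in L^1(\R)$ have compact support. Consider
\[
dY=dW,\qquad dZ=\phi(Y)\,dt,\qquad h(y,z)=Hz,
\]
where $H$ is bounded and $\F_T$-measurable. The state equation is solved
explicitly from every initial condition, so \eqref{FK} makes sense, and every
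control is optimal. We claim:
\begin{quote}
\emph{$\bar\theta$ is differentiable in mean at $(\tau,\bar X_\tau)$ for every
such $H$ if and only if $\phi\in L^2(\R)$.}
\end{quote}
The ``if'' part is Theorem \ref{main}. For the converse, put
\[
D_l=l\int_\tau^T\big(\phi(W_t+1/l)-\phi(W_t)\big)dt .
\]
By assumption, $\E[HD_l]$ converges for every bounded $H$. The uniform
boundedness principle gives $\sup_l\E|D_l|<\infty$. Let
$\phi_l(y)=l\int_y^{y+1/l}\phi$ and $F_l(y)=\int_{-\infty}^y\phi_l$. Then
$|F_l|\le\int|\phi|$, and the It\^o--Tanaka formula gives
\[
N^l_T:=\int_\tau^T\phi_l(W_t)\,dW_t=F_l(W_T)-F_l(W_\tau)-\tfrac12D_l .
\]
So the martingales $N^l$ are bounded in $L^1$. Doob's inequality and stopping
at $|N^l|=R$ give $\PP(\langle N^l\rangle_T>R^3)\le C/R$. Since $\phi_l\to\phi$
almost everywhere, Fatou's lemma yields $\int_\tau^T\phi(W_t)^2dt<\infty$
almost surely. The local time of $W$ over $[\tau,T]$ is continuous in space,
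and it is positive at any given point with positive probability. By the
occupation formula \cite[Chapter VI]{RY}, $\phi$ is square integrable near
every point. Hence $\phi\in L^2(\R)$.
\end{example}

\begin{example}[A multiplier of the control cannot jump]\label{exjump}
Let $n=k=d=1$, $dX=dW$, $U=\{0,1\}$ and
\[
L(x,u)=|u-\one_{x>0}|=\one_{x>0}(1-2u)+u .
\]
Thus $\psi^0=\one_{y>0}$ has bounded variation but is not weakly
differentiable. The control $\bar u_t=\one_{W_t>0}$ is optimal, with cost zero.
However,
\[
\E\bar\theta(\tau,W_\tau+x)=\int_\tau^T\E|\one_{W_t>0}-\one_{W_t+x>0}|\,dt
=|x|\int_\tau^T\frac{dt}{\sqrt{2\pi t}}+o(|x|).
\]
So $\bar\theta_x(\tau,\bar X_\tau)$ does not exist.
\end{example}

\begin{example}[The matrix $\varsigma$ cannot be random]
Let $n=k=d=1$ and $s(y)=1+\one_{y>0}$. The equation $d\bar X=s(\bar X)\,dW$,
$\bar X_0=0$, has a unique strong solution \cite{Nak}. Take the random
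coefficient $\sigma(t,x)=s(\bar X_t)$, which is constant in $x$ and uniformly
elliptic, and take $L=\one_{x>0}$. The solution from $(\tau,\bar X_\tau+x)$ is
$\bar X+x$. The occupation formula and Tanaka's formula give
\[
\E\bar\theta(\tau,\bar X_\tau+x)-\E\bar\theta(\tau,\bar X_\tau)
=\int_{-x}^0\frac{m(y)}{s(y)^2}\,dy,\qquad
m(y)=\E|\bar X_T-y|-\E|\bar X_\tau-y| .
\]
The function $m$ is continuous. By scaling,
$m(0)=(1-\sqrt{\tau/T})\,\E|\bar X_T|>0$. The right derivative at $x=0$ is
$m(0)$ and the left derivative is $m(0)/4$. So assertion (i) of Theorem
\ref{main} fails.
\end{example}

\end{document}
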